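# Optimal Constants for Sparse Recovery with Pre-Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Lai showed that $\ell_1$-minimization recovers all $s$-sparse vectors of $\mathbb R^N$ from $CK^4s\ln(eN/s)$ measurements with independent centered pre-Gaussian coefficients, where $K\ge3$ bounds the ratio of the tail parameter to the first absolute moments. We replace $K^4$ by $K^2$, and by $1+K\ln K/\sqrt s$ when the variances are equal. Both orders are optimal once $N$ exceeds a fixed power of $Ks$. We also find the best constant for each symmetric distribution. For identically distributed entries, fixed $s$, and $N\to\infty$, the number of measurements needed is $\ln N/\kappa_s$ up to an absolute factor, where $\kappa_s$ is an explicit average of the Cramér transform. This follows from a nonasymptotic criterion that allows a different symmetric distribution in each row and involves no small-ball condition.

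**Key Words:** compressed sensing, $\ell_1$-minimization, pre-Gaussian random variables, sparse random matrices, Cramér transform.

## 1 Introduction

A basic question of Compressed Sensing is how many random measurements $y=Ax\in\mathbb R^m$ are needed to find a sparse vector $x\in\mathbb R^N$ by solving
$$\text{minimize }\|z\|_1\quad\text{subject to }Az=y.\tag{P$_1$}$$
We say that $A$ *allows $s$-sparse recovery* if every $x$ with at most $s$ nonzero entries is the unique solution of (P$_1$) with $y=Ax$. For Gaussian matrices, the theory initiated by Candès and Tao [6] and by Donoho [8] shows that the right order of $m$ is $s\ln(eN/s)$. For pre-Gaussian (subexponential) entries, the Restricted Isometry Property costs an extra logarithm [3]. Foucart and Lai [10] removed this logarithm from the recovery result. They assume that the entries are independent and satisfy
$$\mathbf E\,a_{i,j}=0,\qquad \mathbf E|a_{i,j}|\ge\mu>0,\qquad \mathbf E\,a_{i,j}^{2k}\le(2k)!\,\theta^{2k}\quad(k\ge1).\tag{1}$$
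With $K:=\max\{3,\theta/\mu\}$, their Theorem 6.1 gives $s$-sparse recovery for $m\ge CK^4s\ln(eN/s)$, with failure probability at most $2\exp(-cm/K^2)$.

Lecué and Mendelson [16], Dirksen, Lecué, and Rauhut [7], and Abdalla and Kümmerle [2] later showed that logarithmically many moments suffice under a small-ball condition. Their bounds still multiply $s\ln(eN/s)$ by a factor that depends on the distribution. In [7, Corollary 5.3], for instance, it is of order $(\lambda/u\beta)^2$, where $\lambda$ controls the moments and the small-ball parameters satisfy $u\beta\le\mathbf E|a_{i,j}|$. For near-isometries with sub-Gaussian rows, Jeong, Li, Plan, and Yılmaz [13] found the optimal dependence on the tail parameter, which is also multiplicative.

For recovery, such factors can be far too large. Abdalla [1] proved that $C\ln N/p$ rows suffice for a $0/1$ matrix of density $p\le c/s$. He conjectured that $C(s\ln(eN/s)+\ln N/p)$ rows suffice for all $p\le1/2$.

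This paper determines how the number of measurements depends on the distribution. Theorem 6.1 treats the worst case. Under (1), recovery holds as soon as
$$m\ge CK^2s\ln(eN/s).$$
If the variances are equal, as they are for identically distributed entries, it holds as soon as
$$m\ge C\big(s+\sqrt s\,K\ln K\big)\ln(eN/s).$$
In the latter case, the constant in front of $s\ln(eN/s)$ is therefore absolute whenever $s\ge(K\ln K)^2$. Both conditions are optimal for $N\ge(Ks)^C$. The failure probability is at most $\exp(-cm/(K\ln K))$, and this exponent is optimal too. The same argument proves the conjectured bound for $0/1$ matrices.

Theorem 6.2 treats individual distributions. For a symmetric random variable $\xi$ with Cramér transform $I$, set
$$\kappa_s(\xi):=\mathbf E\min\{1/s,\ I(\bar\xi_s)\},$$
where $\bar\xi_s$ is the average of $s$ independent copies of $\xi$. Suppose that $m\le N$, that the entries are independent, and that those of row $i$ are distributed as a symmetric variable $\xi_i$. Then recovery holds with high probability if
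$$\kappa_s(\xi_1)+\dots+\kappa_s(\xi_m)\ge C\ln N,$$
with $C$ absolute. When $m,s\le N^c$, a converse holds for the variables clipped at a level of tail probability $N^{-c'}$. Consequently, for one fixed symmetric distribution, fixed $s$, and $N\to\infty$, the number of measurements needed is $\ln N/\kappa_s(\xi)$ up to an absolute factor.

Section 2 gathers the tools. Section 3 proves the lower half of the Modified Restricted Isometry Property of [10] on a cone. It uses symmetrization and contraction, as the small-ball method [15, 7] does, but it normalizes vectors by $\mathbf E\|Ax\|_1$. Section 4 contains the main new argument, which follows a convex function of $Ax$ while the coordinates of $x$ are added in order of decreasing size. This ordering is familiar from the analysis of expanders [4].

Section 5 proves the converse. As in [16], failure comes from a point lying in the convex hull of the other columns. The use of the Cramér transform and half-space depth to locate such points goes back to [9]; see also [5, 18]. Section 6 states the main theorems.

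## 2 Preliminary Results

Throughout, $1\le s\le N$, and $C,c$ are positive absolute constants that may change from line to line. We write $a_j$ for the $j$th column of $A$ and $w_k(x)$ for the sum of the $k$ largest numbers $|x_j|$. By the null space property [11, Chapter 4], $s$-sparse recovery fails if and only if $\|x\|_1\le2w_s(x)$ for some nonzero $x\in\ker A$.

**Proposition 2.1** *Let $\xi_1,\dots,\xi_N$ be independent and satisfy (1) with $\mu=1$ and $\theta=K\ge3$. Put $b=K\ln K$, $\sigma_j^2=\mathbf E\xi_j^2$, and $Z=\sum_jx_j\xi_j$ with $x\ne0$. Then:*

(a) $\mathbf E|Z|\ge\|x\|_2/\sqrt8$ *and* $\mathbf P(|Z|>t)\le C\exp(-ct/(K\|x\|_2))$ *for* $t>0$;

(b) $\mathbf E\xi_j^4\le Cb^2\sigma_j^2$, *and* $\mathbf E\cosh(\lambda\xi_j)\le\exp(C\lambda^2\sigma_j^2)$ *for* $|\lambda|\le c/b$;

(c) *if all $\sigma_j$ equal $\sigma$, then* $w_k(x)\le C(\sqrt k/\sigma+b/\sigma^2)\,\mathbf E|Z|$ *for all $k$.*

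**Proof.** Symmetrization and Khintchine's inequality give
$$\sqrt8\,\mathbf E|Z|\ge\mathbf E\Big(\sum_jx_j^2\xi_j^2\Big)^{1/2}\ge\|x\|_2,\tag{2}$$
as in [10, Proposition 2.2]. The tail bound in (a) follows from Bernstein's inequality.

Part (b) is a variant of [13, Lemma 2.1]. Let $q=\lceil\ln K\rceil$ and let $r\ge3$ be an integer. We use Jensen's inequality for the probability measure $\sigma_j^{-2}\xi_j^2\,d\mathbf P$, together with $\sigma_j\ge1$ and $\|\xi_j\|_{L_p}\le CKp$. This gives
$$\mathbf E|\xi_j|^r\le\sigma_j^2\big(\mathbf E|\xi_j|^{q(r-2)+2}\big)^{1/q}\le\sigma_j^2(CKqr)^{r-2+2/q}\le r!\,\sigma_j^2(Cb)^{r-2}.$$
Both claims follow.

For (c), let $J$ index $k$ largest $|x_j|$, and put $R=\sum_{j\in J}\xi_j^2$. By the Cauchy–Schwarz inequality, the middle term of (2) is at least $\sum_{j\in J}|x_j|\,\mathbf E(\xi_j^2/\sqrt R)$, with $0/0=0$. Jensen's inequality for the same measure gives
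$$\mathbf E(\xi_j^2/\sqrt R)\ge\sigma^2\big(\mathbf E(\xi_j^2R)/\sigma^2\big)^{-1/2}\ge\sigma^2(Cb^2+k\sigma^2)^{-1/2}.\qquad\blacksquare$$

**Definition 2.1** *For a symmetric random variable $\xi$, set*
$$\Phi(\lambda)=\mathbf E\cosh(\lambda\xi)-1,\qquad\Lambda=\ln(1+\Phi),$$
$$\Psi(u)=\sup_\lambda\{\lambda u-\Phi(\lambda)\},\qquad I(u)=\sup_\lambda\{\lambda u-\Lambda(\lambda)\},$$
*and $\kappa_s(\xi)=\mathbf E\min\{1/s,I(\bar\xi_s)\}$. For $0<q<1$, let $\tau(\xi,q)$ be the least $t\ge0$ with $\mathbf P(|\xi|>t)\le q$. The clipping of $\xi$ at $t$ is $\operatorname{sgn}(\xi)\min\{|\xi|,t\}$, and $\xi^{[n]}$ denotes the clipping at $\tau(\xi,1/n)$.*

The four functions are even and convex, take values in $[0,\infty]$, and vanish at $0$. Note that
$$\mathbf P(|\xi|\ge\tau(\xi,q))\ge q,\qquad\kappa_s(\xi)\le\min\{1/s,\mathbf P(\xi\ne0)\}.$$

**Lemma 2.1** *Let $0\le h\le1$.*

(a) $\Phi(h\lambda)\le h^2\Phi(\lambda)$, *and* $\Psi(hu)\ge h^2\Psi(u)$ *if $h>0$.*

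(b) *If $u\ne0$ and $0\le a\le\min\{1,I(u)\}$, then $\Phi(a/(4|u|))\le a/8$.*

(c) $\frac18\min\{1,I\}\le\Psi\le I$. *If $0<\mathbf E\xi^2<\infty$, then $\Psi(u)\le u^2/(2\mathbf E\xi^2)$.*

**Proof.** The power series of $\cosh$ gives the first inequality in (a). The second follows on replacing $\lambda$ by $h\lambda$ in the supremum.

For (b), let $0<a'<a$, and choose $\lambda>0$ with $\lambda|u|-\Lambda(\lambda)\ge a'$. Then $\lambda\ge a'/|u|$ and $\Lambda(\lambda)\le\lambda|u|$, so $\Lambda(a'/|u|)\le a'$ by convexity. Letting $a'\uparrow a$ gives $\Phi(a/|u|)\le e^a-1\le2a$, and we conclude by (a).

The first inequality in (c) follows from (b). The others follow from $\Phi\ge\Lambda$ and $\Phi(\lambda)\ge\lambda^2\mathbf E\xi^2/2$. ■

We also use standard facts from [17, Chapters 2, 4, 6]. Besides symmetrization and contraction for Rademacher processes, these are the inequalities of Lévy and Kahane. If $X_1,\dots,X_r$ are independent and symmetric, with partial sums $S_k$, then each of
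$$\mathbf P(\max_k|X_k|\ge t),\qquad\mathbf P(\max_k|S_k|\ge t),\qquad\mathbf P(|X_1'+\dots+X_r'|\ge t)$$
is at most $2\mathbf P(|S_r|\ge t)$, where $X_k'$ is any clipping of $X_k$. We quote two further results.

**Theorem 2.1** (Klein and Rio [14, Theorem 1.1]) *Let $X_1,\dots,X_m$ be independent, and let $U=\sup_f\sum_if_i(X_i)$ over a countable family with $\mathbf Ef_i(X_i)=0$, $|f_i|\le B$, and $\sum_i\mathbf Ef_i(X_i)^2\le v$. Then, for $t>0$,*
$$\mathbf P(U\ge\mathbf EU+t)\le\exp\Big(-\frac{t^2}{2v+4B\,\mathbf EU+3Bt}\Big).$$

**Theorem 2.2** (Hayakawa, Lyons, and Oberhauser [12, Theorem 14]) *Let $X$ be a random vector in $\mathbb R^m$. Suppose that $u$ has depth at least $\alpha>0$, meaning that $\mathbf P(\langle y,X\rangle\ge\langle y,u\rangle)\ge\alpha$ for all $y$. Then the convex hull of $\lceil3m/\alpha\rceil$ independent copies of $X$ contains $u$ with probability at least $1/2$.*

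## 3 One-Sided Modified Restricted Isometry Property

We compare $\|Ax\|_1$ with its expectation, which is the outer norm of [10], on the cone
$$\mathcal C_s=\{x\in\mathbb R^N:\|x\|_1\le3w_s(x)\}.$$

**Theorem 3.1** *Suppose that the entries of $A$ are independent and satisfy (1). Put $b=K\ln K$, $L=\ln(eN/s)$, and $M=K^2sL$. If all entries have the same variance $\sigma^2$, one may take instead*
$$M=sL+\min\big\{b\sqrt s\,L,\ (b\mu/\sigma)^2\ln(eN)\big\}.$$
*If $m\ge CM$, then, with probability at least $1-\exp(-cm/b)$,*
$$\|Ax\|_1\ge\tfrac18\,\mathbf E\|Ax\|_1\qquad\text{for all }x\in\mathcal C_s.$$

**Proof.** We rescale so that $\mu=1$, and we set $\mathcal T=\{x\in\mathcal C_s:\mathbf E\|Ax\|_1=m\}$. By Proposition 2.1(a), $\|x\|_2\le\sqrt8$ on $\mathcal T$. Let $V_j=\sum_i\epsilon_ia_{i,j}$, with independent random signs $\epsilon_i$. We first show that
$$\mathbf E\sup_{x\in\mathcal T}|\langle V,x\rangle|\le C(\sqrt{mM}+M).\tag{3}$$

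Let $V_k^*$ be the $k$th largest $|V_j|$, let $\omega_k=\ln(eN/k)$, and let $\sigma_*^2\le2K^2$ be the largest variance. For $0<\lambda\le c/b$, Jensen's inequality and Proposition 2.1(b) give
$$\mathbf EV_k^*\le\frac1\lambda\ln\Big(\frac1k\sum_j\mathbf Ee^{\lambda|V_j|}\Big)\le\frac{\omega_k}\lambda+C\lambda m\sigma_*^2.$$
Hence $\mathbf EV_k^*\le C(\sigma_*\sqrt{m\omega_k}+b\omega_k)$.

For $0<\rho\le\sqrt s$, put $W_\rho(k)=\min\{\sqrt k,\rho\}$ and $r=\lceil\rho^2\rceil$. Since $\omega_k\le\omega_r(1+\ln(r/k))$ for $k\le r$, we obtain
$$\sum_{k=1}^N\big(W_\rho(k)-W_\rho(k-1)\big)\mathbf EV_k^*\le C\rho\big(\sigma_*\sqrt{m\omega_r}+b\omega_r\big).\tag{4}$$
Moreover, if $w_k(x)\le W(k)$ for all $k$ and $W(0)=0$, then rearrangement and summation by parts give
$$|\langle V,x\rangle|\le\sum_k(W(k)-W(k-1))V_k^*.$$
On $\mathcal T$ we have $w_k\le\sqrt{8k}$ and $w_k\le3w_s$, so $w_k\le CW_{\sqrt s}(k)$. Thus (4) proves (3) for $M=K^2sL$.

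Suppose now that the variances are equal, and take $\rho=\min\{\sqrt s,b/\sigma^2\}$. Proposition 2.1(c), combined with the two previous bounds on $w_k$, gives
$$w_k(x)\le C\big(W_{\sqrt s}(k)/\sigma+W_\rho(k)\big),\qquad x\in\mathcal T.$$
Since $\rho^2\sigma^2\le b\rho$, the left side of (3) is at most
$$C\big(\sqrt{msL}+b\sqrt s\,L/\sigma+\sqrt{m\,b\rho\omega_r}+b\rho\omega_r\big).$$
We have $\rho\omega_r\le\sqrt r\,\omega_r\le2\sqrt s\,L$ and $b\rho\omega_r\le(b/\sigma)^2\ln(eN)$, so $b\rho\omega_r\le2M$. The term $b\sqrt s\,L/\sigma$ is bounded both by $b\sqrt s\,L$ and by $sL+(b/\sigma)^2\ln(eN)$, hence by $M$. This proves (3).

Next, let $\phi(u)=\min\{|u|,B\}$ with $B=Cb$. If this constant is large enough, Proposition 2.1(a) gives $\mathbf E(|(Ax)_i|-B)_+\le1/2$ on $\mathcal T$. Therefore
$$\sum_i\mathbf E\phi((Ax)_i)\ge m/2,\qquad\sum_i\mathbf E\phi((Ax)_i)^2\le Bm,\qquad x\in\mathcal T.$$
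Consider
$$U=\sup_{x\in\mathcal T}\sum_i\big[\mathbf E\phi((Ax)_i)-\phi((Ax)_i)\big],$$
where the supremum may be restricted to a countable dense subset. Symmetrization, contraction, and (3) give $\mathbf EU\le m/8$ for $m\ge CM$. By Theorem 2.1, $U\le3m/8$ with probability at least $1-\exp(-cm/b)$. On this event, $\|Ax\|_1\ge m/8$ for all $x\in\mathcal T$, and homogeneity completes the proof. ■

## 4 Sparse Recovery

In this section and the next, the entries of $A$ are independent, and those of row $i$ are distributed as a symmetric variable $\xi_i$. Put $D=\sum_i\kappa_s(\xi_i)$. We begin by attaching a convex function to each distribution.

**Lemma 4.1** *Let $\xi$ be symmetric. There are $\tau>0$, $\lambda_0\in[0,1/\tau]$ with $\Phi(\lambda_0)\le1$, and an even convex $C^1$ function $\psi$ with $\psi(0)=0$, such that:*

(a) $|\psi'|\le\lambda_0$ *and* $\Phi(\psi'(u))\le\psi(u)$;

(b) $\psi(hu)\ge h^2\psi(u)$ *for* $0\le h\le1$;

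(c) $\mathbf E\psi(\bar\zeta_s)\ge\kappa_s(\xi)/64$, *where $\zeta$ is the clipping of $\xi$ at $\tau$.*

**Proof.** Write $\kappa=\kappa_s(\xi)$. If $\kappa=0$, take $\psi=0$, $\lambda_0=0$, and $\tau=1$.

Otherwise, take $\tau=\tau(\xi,\kappa/2)$, which is positive because $\mathbf P(\xi\ne0)\ge\kappa$. Let $\lambda_0$ be the largest $\lambda\le1/\tau$ with $\Phi(\lambda)\le1$, and define
$$\psi(u)=\max_{|\lambda|\le\lambda_0}\{\lambda u-\Phi(\lambda)\}.$$
By strict convexity of $\Phi$, the maximizer $\lambda$ is unique, $\psi$ is $C^1$, and $\psi'(u)=\lambda$. Part (b) follows from Lemma 2.1(a). The same lemma gives $\psi(u)\ge h\lambda u-h^2\Phi(\lambda)$ for $h\in[0,1]$, with equality at $h=1$. Hence $\lambda u\ge2\Phi(\lambda)$, which proves (a).

For (c), let $a(u)=\min\{1/s,I(u)\}$. Since $\mathbf P(\bar\zeta_s\ne\bar\xi_s)\le s\kappa/2$, we have $\mathbf Ea(\bar\zeta_s)\ge\kappa/2$. If $a(u)\le|u|/\tau$ for all $u$, then Lemma 2.1(b) shows that $a(u)/(4|u|)\le\lambda_0$ and $\psi(u)\ge a(u)/8$. This gives (c).

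Otherwise, $a(u_0)>|u_0|/\tau$ for some $u_0$, and Lemma 2.1(b) gives $\Phi(1/(4\tau))\le1/(8s)$. It follows that $\psi(u)\ge1/(8s)$ for $|u|\ge\tau/s$. By Lévy's inequality and $s\kappa\le1$,
$$\mathbf P(|\bar\zeta_s|\ge\tau/s)\ge\tfrac12\big(1-(1-\kappa/2)^s\big)\ge s\kappa/8,$$
which again gives (c). ■

The next lemma describes the effect of adding one coordinate.

**Lemma 4.2** *Let $\xi,\tau,\zeta$ be as above. Let $g$ be a convex $C^1$ function with $|g'|\le1/\tau$ and $\Phi(g')\le g$. For $u\in\mathbb R$ and $0<x\le1$, put $\tilde g=\mathbf Eg(u+x\zeta/3)$. Then*
$$\mathbf E\exp\Big(\frac{(1-x)\tilde g-g(u+x\xi)}{2x}\Big)\le1.$$

**Proof.** The function $\beta(v)=g(u+v)-g(u)-g'(u)v$ is convex and satisfies $0\le\beta(v)\le2|v|/\tau$. Since $\zeta$ lies between $0$ and $\xi$,
$$g(u+x\xi)\ge g(u)+xg'(u)\xi+\beta(x\zeta).$$
For the linear term, $\mathbf Ee^{-g'(u)\xi}=1+\Phi(g'(u))\le e^{g(u)}$. For the last term, we use $e^{-z}\le1-z/3$ on $[0,2]$ and $\beta(v/3)\le\beta(v)/3$ to get
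$$\mathbf Ee^{-\beta(x\zeta)/x}\le\exp\big(-\mathbf E\beta(x\zeta/3)/x\big)=\exp\big(-(\tilde g-g(u))/x\big).$$
The Cauchy–Schwarz inequality now gives
$$\mathbf E\exp\Big(-\frac{g(u+x\xi)}{2x}\Big)\le\exp\Big(\frac{g(u)}2-\frac{\tilde g}{2x}\Big).$$
Finally, $g(u)\le\tilde g$ by Jensen's inequality. ■

Let $\psi_i,\lambda_i,\zeta_i$ be given by Lemma 4.1 for $\xi_i$, and set
$$F(u)=\sum_i\psi_i(u_i),\qquad Q=20sm,\qquad\ell=\ln(4NQ).$$
Let $\mathcal Z$ be the set of $s$-sparse vectors $z\in Q^{-1}\mathbb Z^N$ with $1/5\le\|z\|_1\le1/2$.

**Proposition 4.1** *For $t>0$, with probability at least $1-e^{-t}$,*
$$F(Az)\ge D/115200-\ell-t\qquad\text{for all }z\in\mathcal Z.\tag{5}$$

**Proof.** With independent copies $\zeta_{i,1},\zeta_{i,2},\dots$ of $\zeta_i$, define
$$g_{i,r}(u)=\mathbf E\psi_i\Big(u+\frac{\zeta_{i,1}+\dots+\zeta_{i,r}}{30s}\Big),\qquad0\le r\le s.$$
By Lemma 4.1(a) and Jensen's inequality, $g_{i,r}$ satisfies the hypotheses of Lemma 4.2 for $\xi_i$.

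A *path* is a sequence $(j_1,z_1),\dots,(j_k,z_k)$ with distinct indices $j_l$ and with $z_l\in Q^{-1}\mathbb Z$, $0<|z_l|\le1/2$. There are at most $(NQ)^k$ paths of length $k$. Fix one, put $x_l=|z_l|$, and define
$$r_0=s,\qquad r_l=\max\{0,\ r_{l-1}-\lfloor10sx_l\rfloor\},\qquad u^l=\sum_{q\le l}z_qa_{j_q},$$
$$G_l=\sum_ig_{i,r_l}(u_i^l),\qquad Y_l=\frac{(1-x_l)G_{l-1}-G_l}{2x_l}.$$
The quantities with index $l$ depend only on the first $l$ steps of the path.

Put $d=r_{l-1}-r_l$, so that $d/(30s)\le x_l/3$. Convexity and the symmetry of $\zeta_i$ give
$$g_{i,r_{l-1}}(u)\le\mathbf Eg_{i,r_l}\big(u+d\zeta_i/(30s)\big)\le\mathbf Eg_{i,r_l}(u+x_l\zeta_i/3).$$
Conditionally on $a_{j_1},\dots,a_{j_{l-1}}$, we apply Lemma 4.2 in each row and multiply the results. Thus the conditional expectation of $e^{Y_l}$ is at most $1$, and that of $e^{Y_l^+}$ is at most $2$. By Markov's inequality and a union bound,
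$$Y_1^++\dots+Y_k^+\le k\ell+t\qquad\text{for all $k$ and all paths of length }k,\tag{6}$$
except on an event of probability at most $\sum_{k\ge1}(2NQ)^ke^{-k\ell-t}=e^{-t}$.

Assume (6). Given $z\in\mathcal Z$, list its $k\le s$ nonzero entries by decreasing modulus to form a path. Then $\sum_l\lfloor10sx_l\rfloor\ge2s-s$, so $r_k=0$ and $G_k=F(Az)$. Lemma 4.1 gives
$$G_0\ge D/(900\cdot64).$$
Since the $x_l$ decrease, summation by parts in (6) gives
$$\sum_lx_lY_l^+\le\ell\|z\|_1+tx_1\le(\ell+t)/2.$$
Finally, $G_l\ge(1-x_l)G_{l-1}-2x_lY_l^+$ and $\prod_l(1-x_l)\ge1/2$. Hence $G_k\ge G_0/2-\ell-t$. ■

**Theorem 4.1** *If $D\ge10^6\ln(80smN)$, then $A$ allows $s$-sparse recovery with probability at least $1-3\exp(-10^{-6}D)$.*

**Proof.** Put $t=10^{-6}D$, so that $t\ge\ell$. Let $z\in\mathcal Z$, and let $v\in\{0,\pm1\}^N$ be $s$-sparse with support disjoint from that of $z$. The vector $Av$ is independent of $Az$. With $y=\nabla F(Az)$, Lemma 4.1(a) therefore gives
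$$\mathbf E\big(e^{\langle y,Av\rangle}\mid Az\big)\le e^{sF(Az)}.$$
There are at most $e^{2s\ell}$ such pairs $(z,v)$. So, with probability at least $1-e^{-t}$, all of them satisfy
$$\langle y,Av\rangle\le sF(Az)+2s\ell+t.\tag{7}$$
Since $\mathbf Ee^{\lambda_i|\xi_i|}\le4$, we also have, with probability at least $1-e^{-t}$,
$$\max_j\sum_i\lambda_i|a_{i,j}|\le m\ln4+\ln N+t.\tag{8}$$

Suppose that (5), (7), and (8) hold and that recovery fails. Choose $x\in\ker A$ with $\|x\|_1=1/2$ and $\|x_S\|_1\ge1/4$, where $S$ indexes $s$ largest entries in modulus. Round $x_S$ towards zero to a vector $z\in Q^{-1}\mathbb Z^N$. Then $\|x_S-z\|_1\le1/(20m)$, so $z\in\mathcal Z$.

The vector $-2sx_{\bar S}$ has $\ell_\infty$-norm at most $1$ and $\ell_1$-norm at most $s$. It is thus a convex combination of vectors $v$ allowed in (7). Using the convexity of $F$, then $Ax=0$, and then (7) and (8), we get
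$$F(Az)\le\langle y,Az\rangle=-\langle y,Ax_{\bar S}\rangle-\langle y,A(x_S-z)\rangle\le\tfrac12F(Az)+2\ell+t.$$
Hence $F(Az)\le6t$. But (5) gives $F(Az)>8t-2t=6t$, a contradiction. ■

## 5 Failure of Sparse Recovery

Very rare values do not occur in a finite matrix, so the converse is stated for clipped variables. Fix an integer $n\ge2\max\{m,s\}$, and put
$$\eta_i=\xi_i^{[n]},\qquad D_n=\sum_i\kappa_s(\eta_i).$$
In this section, $\Psi_i$ and $I_i$ refer to $\eta_i$, and $T_i=\tau(\xi_i,1/n)$. We first show how to select columns whose average is small. The row index is omitted in the next lemma.

**Lemma 5.1** *Put $\kappa=\kappa_s(\eta)$. There is $\tau\ge0$ with $\mathbf P(|\xi|\le\tau)\ge e^{-4\kappa}(1-1/n)$ and with the following property. If $u$ is the average of $s$ independent copies of $\xi$, each conditioned on $|\xi|\le\tau$, then $\mathbf E\Psi(u)\le82\kappa$.*

**Proof.** If $T=0$, take $\tau=0$. If $s\kappa\ge1/8$, take $\tau=T$. The event on which we condition then has probability at least $1-s/n\ge1/2$, and Lemma 2.1(c) gives
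$$\mathbf E\Psi(u)\le2\mathbf E\Psi(\bar\eta_s)\le1/s\le8\kappa.$$

In the remaining case, $\Psi$ is finite, continuous, and unbounded. Choose $v>0$ with $\Psi(v)=1/s$, and take $\tau=\min\{sv,T\}$. Since $I\ge\Psi$, we have $\mathbf P(|\bar\eta_s|\ge v)\le s\kappa$. Let $X_1,\dots,X_s$ be the copies of $\eta$, and let $\Omega=\{\max_l|X_l|\le sv\}$. Lévy's inequality gives
$$\mathbf P(\Omega)\ge1-2s\kappa\ge\max\{3/4,e^{-4s\kappa}\}.$$
The bound on $\mathbf P(|\xi|\le\tau)$ follows, as does $\mathbf P(|\xi|\le\tau)^s\ge1/2$. Since $\xi=\eta$ when $|\xi|\le\tau$, it remains to prove that $\mathbf E(\Psi(\bar\eta_s)1_\Omega)\le41\kappa$.

We use Hoffmann-Jørgensen's stopping argument. Let
$$S_k=\frac1s\sum_{l\le k}X_l1_{\{|X_l|\le sv\}},\qquad\Omega'=\{\max_k|S_k|>v\}.$$
The two inequalities of Lévy give $\mathbf P(\Omega')\le4s\kappa\le1/2$. At the first time when $|S_k|>v$, we have $|S_k|\le2v$, and the later increments are independent and centered. Hence
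$$\mathbf E(S_s^21_{\Omega'})\le\mathbf P(\Omega')\,(4v^2+\mathbf ES_s^2).$$
Since $S_s^2\le v^2$ off $\Omega'$, this yields first $\mathbf ES_s^2\le6v^2$ and then $\mathbf E(S_s^21_{\Omega'})\le40s\kappa v^2$.

For $|z|\le v$ we have $\Psi(z)\le\min\{1/s,I(z)\}$. For $|z|>v$, Lemma 2.1(a) gives $\Psi(z)\le z^2/(sv^2)$. As $\bar\eta_s=S_s$ on $\Omega$, we obtain $\mathbf E(\Psi(\bar\eta_s)1_\Omega)\le\kappa+40\kappa$. ■

**Lemma 5.2** *Suppose that $\Psi_i(u_i)\le\varepsilon:=1/2400$ for all $i$. Then the depth of $u$ with respect to a column of $A$ is at least*
$$\frac1{32n}\exp\Big(-C\sum_i\Psi_i(u_i)\Big).$$

**Proof.** Take $\xi_1,\dots,\xi_m$ independent. By symmetry, it suffices to bound $\mathbf P(\sum_iy_i\xi_i\ge a)$ from below when $y_i,u_i\ge0$ and $a=\langle y,u\rangle>0$. If $y_iT_i\ge a$ for some $i$, it is enough that $\xi_i\ge T_i$ and that the sum of the other terms be nonnegative. This has probability at least $1/(4n)$.

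Assume now that $y_iT_i<a$ for all $i$. By Lemma 2.1, $\Psi_i(17u_i)\le289\Psi_i(u_i)<1/8$, and hence $I_i(17u_i)\le2312\,\Psi_i(u_i)$. There is a distribution $\nu_i$ with mean $17u_i$ whose relative entropy with respect to the law of $\eta_i$ equals $I_i(17u_i)$. It is an exponential tilt, or the point mass at $T_i$ if $17u_i=T_i$.

Under $\nu=\bigotimes_i\nu_i$, the sum $Z=\sum_iy_i\eta_i$ has mean $17a$, and its centered summands are bounded by $2a$. Let $\sigma^2$ be its variance. If $\sigma\ge8a$, the Berry–Esseen theorem gives $\nu(Z\ge17a)\ge1/2-2a/\sigma\ge1/4$. If $\sigma<8a$, Chebyshev's inequality gives $\nu(Z<a)\le1/4$. In both cases, $\nu(Z\ge a)\ge1/4$.

The relative entropy of $\nu$ is at least $\nu(E)\ln(1/\mathbf P(E))-\ln2$ for every event $E$. Therefore
$$\mathbf P(Z\ge a)\ge\frac1{16}\exp\Big(-4\sum_iI_i(17u_i)\Big).$$
Kahane's inequality gives $\mathbf P(\sum_iy_i\xi_i\ge a)\ge\frac12\mathbf P(Z\ge a)$, and the lemma follows. ■

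**Theorem 5.1** *There is an absolute constant $C_0$ such that, if $n\ge2\max\{m,s\}$ and $\ln N\ge C_0(D_n+\ln n)$, then $s$-sparse recovery fails with probability at least $1-\exp(-\sqrt N)$.*

**Proof.** Write $\kappa^{(i)}=\kappa_s(\eta_i)$, and let $H=\{i:\kappa^{(i)}>\varepsilon/164\}$. Then $|H|\le CD_n$. For $i\in H$, put $\tau_i=\tau(\xi_i,1/2)$. For $i\notin H$, take $\tau_i$ from Lemma 5.1. Call a column *tame* if $|a_{i,j}|\le\tau_i$ for all $i$. This has probability at least
$$2^{-|H|}e^{-4D_n}(1-1/n)^m\ge\tfrac12e^{-CD_n}.$$

We describe a trial that uses two disjoint groups of columns. The first group has $\lceil4se^{CD_n}\rceil$ columns. By Markov's inequality for the waiting time, it contains $s$ tame columns with probability at least $1/2$. Condition on which columns are tame, and let $u$ be the average of the first $s$ of them. The coordinates of $u$ are independent, and $\mathbf E\Psi_i(u_i)\le82\kappa^{(i)}$ for $i\notin H$.

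The event that $\Psi_i(u_i)\le\varepsilon$ for all $i\notin H$ has probability at least
$$\prod_{i\notin H}(1-82\kappa^{(i)}/\varepsilon)\ge e^{-CD_n}.$$
Conditioning on this event does not increase any $\mathbf E\Psi_i(u_i)$. So, with conditional probability at least $1/2$, we also have $\sum_{i\notin H}\Psi_i(u_i)\le164D_n$.

Fix such a vector $u$. For $i\in H$, the bound $|u_i|\le\tau_i$ gives $\mathbf P(y_i\xi_i\ge y_iu_i)\ge1/4$ for every $y_i$. Applying Lemma 5.2 to the other rows, we see that $u$ has depth at least $\alpha=e^{-CD_n}/(32n)$. The second group has $\lceil3m/\alpha\rceil$ columns. By Theorem 2.2, their convex hull contains $u$ with probability at least $1/2$. In that case, an $s$-sparse vector of $\ell_1$-norm $1$ has the same image as a different vector of $\ell_1$-norm $1$, so recovery fails.

With $R=e^{C(D_n+\ln n)}\ge2$, one trial thus uses at most $R$ columns and exhibits a failure with probability at least $1/R$. If $N\ge R^6$, we can run $\lfloor N/R\rfloor$ independent trials. The probability that none exhibits a failure is at most $\exp(-N/(2R^2))\le\exp(-\sqrt N)$. ■

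## 6 Main Theorems

We start with the class of matrices considered by Foucart and Lai.

**Theorem 6.1** *Suppose that the entries of $A\in\mathbb R^{m\times N}$ are independent and satisfy (1), and let $K=\max\{3,\theta/\mu\}$. Then $A$ allows $s$-sparse recovery with probability at least*
$$1-\exp\big(-cm/(K\ln K)\big)$$
*in each of the following cases:*

(a) $m\ge CK^2s\ln(eN/s)$;

(b) *the entries have equal variances and* $m\ge C(s+\sqrt s\,K\ln K)\ln(eN/s)$.

*These bounds are optimal for every $K\ge3$ and $s\ge1$, in the following sense. Among the ensembles with independent entries that satisfy (1) with $\theta/\mu\le K$, there are:*

(i) *one for which recovery fails with probability at least $1/2$ whenever $N\ge(Ks)^C$ and $m\le cK^2s\ln N$;*

(ii) *one with identically distributed entries for which recovery fails with probability at least $1/2$ whenever $N\ge(Ks)^C$ and $m\le c(s+\sqrt s\,K\ln K)\ln N$;*

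(iii) *one with identically distributed entries for which recovery fails with probability at least $\exp(-2m/(K\ln K))$ for all $m$ and $N$.*

**Proof.** On the event of Theorem 3.1, $\ker A\cap\mathcal C_s=\{0\}$. This proves (a) and (b).

For (i), take centered Gaussian entries, with variance $1$ in the first $s$ columns and $K^2$ in the others. Then (1) holds with $\mu=\sqrt{2/\pi}$ and $\theta=K/\sqrt2$. With probability at least $3/4$, the average $u$ of the first $s$ columns satisfies $\|u\|_2^2\le4m/s$. If $m\le K^2s\ln N/16$, its depth with respect to any other column is then at least
$$c\exp(-\|u\|_2^2/K^2)\ge cN^{-1/4}.$$
For $N\ge(Ks)^C$, we can apply Theorem 2.2 to two disjoint groups of the other columns. Recovery thus fails with probability at least $9/16$.

For (ii), put $R=\frac12K\ln K>1$ and $p=1/(R\sqrt s)$. Let $\xi$ be symmetric, with $|\xi|=R$ with probability $p$ and $|\xi|=1$ otherwise. Since $(\ln K)^{2k}\le(2k)!\,K$ and $pK\le2$, we have
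$$\mathbf E\xi^{2k}\le1+2(2k)!(K/2)^{2k}\le(2k)!\,K^{2k}.$$
So (1) holds with $\mu=1$ and $\theta=K$. By Lemma 2.1(c), $\min\{1,I(u)\}\le4u^2/(pR^2)$. Distinguishing whether one of the $s$ copies has modulus $R$, we obtain
$$\kappa_s(\xi)\le p+\frac4{spR^2}=5p.$$
Together with $\kappa_s(\xi)\le1/s$, this gives $1/\kappa_s(\xi)\ge c(s+\sqrt s\,K\ln K)$. Take $n=\lfloor N^{1/(2C_0)}\rfloor$. In the stated range, we have $n\ge2\max\{m,s\}$, $\xi^{[n]}=\xi$, and $D_n\le\ln N/(2C_0)$. Hence Theorem 5.1 applies.

For (iii), let the entries be random signs with probability $q$ and $0$ otherwise. Then
$$\text{(1) holds with }\mu=q\text{ and }\theta=1/\ln(1/q).\tag{9}$$
Choose $q\le1/e$ with $q\ln(1/q)=1/K$. Then $q\le1/K$, and hence $q\le1/(K\ln K)$. The first column vanishes with probability $(1-q)^m\ge e^{-2qm}$. ■

**Corollary 6.1** *Let $A$ have independent $0/1$ entries with mean $p\in(0,1/2]$. If*
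$$m\ge C\big(s\ln(eN/s)+\ln(eN)/p\big),$$
*then, with probability at least $1-e^{-cpm}$, all $x\in\mathbb R^N$ and all sets $S$ with $|S|\le s$ satisfy*
$$\|x_S\|_1\le\frac12\|x_{\bar S}\|_1+C\,\frac{1+\sqrt{sp}}{pm}\,\|Ax\|_1.$$

**Proof.** Form $\tilde A$ from the differences of $\lfloor m/2\rfloor$ disjoint pairs of rows, so that $\|\tilde Ax\|_1\le\|Ax\|_1$. Its entries are as in (9), with $q=2p(1-p)\in[p,1/2]$. Thus $\sigma^2=q$, $b\le2/q$, and $(b\mu/\sigma)^2\le4/p$.

For $x\in\mathcal C_s$, we apply Theorem 3.1 to $\tilde A$ and Proposition 2.1(c) to the rows of $\tilde A/q$. This bounds $w_s(x)$ by the last term. For $x\notin\mathcal C_s$, we have $\|x_S\|_1\le\frac12\|x_{\bar S}\|_1$. ■

**Remark 6.1** This is the main assertion of [1, Conjecture 1], and the matching lower bound on $m$ is [1, Proposition 2]. The conjecture also predicts that any constant larger than $1$ is admissible in front of $\ln N/p$. We do not prove that refinement.

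We now turn to individual distributions.

**Theorem 6.2** *Let $N\ge2$ and $m\le N$. Suppose that the entries of $A\in\mathbb R^{m\times N}$ are independent, and that those of row $i$ are distributed as an arbitrary symmetric variable $\xi_i$. For an integer $n\ge2\max\{m,s\}$, put $D=\sum_i\kappa_s(\xi_i)$ and $D_n=\sum_i\kappa_s(\xi_i^{[n]})$. The probability that $A$ allows $s$-sparse recovery is:*

(a) *at least $1-3e^{-cD}$ if $D\ge C\ln N$;*

(b) *at least $1-3e^{-cD_n}-mN/n$ if $D_n\ge C\ln N$;*

(c) *at most $e^{-\sqrt N}$ if $D_n+\ln n\le c\ln N$.*

*In particular, fix $s$ and a symmetric variable $\xi$. Let $m^*(N)\le\infty$ be the least $m$ for which a matrix of independent copies of $\xi$ allows $s$-sparse recovery with probability at least $1/2$. Then, with $1/0=\infty$,*
$$\frac c{\kappa_s(\xi)}\le\liminf_{N\to\infty}\frac{m^*(N)}{\ln N}\le\limsup_{N\to\infty}\frac{m^*(N)}{\ln N}\le\frac C{\kappa_s(\xi)}.\tag{10}$$
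*These quantities are finite if and only if $\xi$ is pre-Gaussian and not almost surely zero.*

**Proof.** Parts (a) and (c) follow from Theorems 4.1 and 5.1. For (b), we apply (a) to the clipped matrix, which equals $A$ with probability at least $1-mN/n$. The upper bound in (10) follows from (a).

For the lower bound, we first check that $\kappa_s(\xi^{[n]})\to\kappa_s(\xi)$. Let $T\le\infty$ be the essential supremum of $|\xi|$. If $|\xi|$ has an atom at $T$, then $\xi^{[n]}=\xi$ for large $n$.

Otherwise, almost surely, the average of the $s$ clipped copies equals $u=\bar\xi_s$ for large $n$, and $|u|<T$. For such $u$, the continuous functions $\lambda\mapsto\lambda u-\ln\mathbf E\cosh(\lambda\xi^{[n]})$ decrease to $\lambda u-\Lambda(\lambda)$. For large $n$, they tend to $-\infty$ as $|\lambda|\to\infty$. By compactness, their maxima decrease to $I(u)$, and dominated convergence proves the claim.

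Now let $\gamma>0$ satisfy $\gamma\kappa_s(\xi)<1/(2C_0)$. For large $N$, Theorem 5.1 applies with $n=\lfloor N^{1/(2C_0)}\rfloor$ to every $m\le\gamma\ln N$. This proves (10).

Finally, if $\xi$ is nonzero and pre-Gaussian, then $\Lambda(\lambda)=O(\lambda^2)$ near $0$. Thus $I(u)>0$ for $u\ne0$, and $\kappa_s(\xi)>0$. If $\xi$ is not pre-Gaussian, then $I$ vanishes identically, so $\kappa_s(\xi)=0$. Clearly $\kappa_s(0)=0$ as well. ■

**Remark 6.2** Suppose that $\xi$ is a random sign with probability $p$ and is $0$ otherwise. Then $I(u)\ge\frac14\min\{u^2/p,|u|\}$. By the Paley–Zygmund inequality, $|\bar\xi_s|\ge c\max\{1/s,\sqrt{p/s}\}$ with probability at least $c\min\{1,sp\}$. Hence $\kappa_s(\xi)$ is of order $\min\{p,1/s\}$. For rows of densities $p_1,\dots,p_m$, the condition in (a) therefore reads $\sum_i\min\{p_i,1/s\}\ge C\ln N$.

**Remark 6.3** For identically distributed entries that are not symmetric, one can use $\kappa_s(\xi-\xi')$, where $\xi'$ is an independent copy of $\xi$. Taking differences of pairs of rows gives the upper bound in (10) for $s$-sparse recovery. Taking differences of pairs of columns gives the lower bound for $2s$-sparse recovery.
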